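\documentclass[12pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newtheorem{theo}{Theorem}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gm}{\gamma_{\min}}

\begin{document}

\title{A Lottery Proof of Error Control for Multi-Split P-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregation over many sample splits is a standard way to obtain p-values in high-dimensional regression. It rests on a theorem of \citet{mmb}: one may search over all quantiles above $\gm$ and keep the family-wise error rate (FWER) at level $\alpha$, at the cost of a factor $1-\log\gm$. We prove this in two steps. Draw one split and one significance level at random, and run the single-split method. Up to screening error, this lottery makes a false selection with probability at most $\alpha\gm$. It repeats any given selection of the multi-split method with probability at least $\gm$. The theorem follows by division. The resulting bound does not deteriorate with the number of splits, and the same argument improves the known bound on the false discovery rate (FDR) of the method.
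\end{abstract}

\section{Introduction}

Classical tests for regression coefficients are unavailable when there are more variables than observations. \citet{wr} restore them by screening variables on one half of the sample and testing on the other half. The outcome depends on the split, an effect that \citet{mmb} call a `p-value lottery'. Their multi-split method repeats the splitting and reports an adaptively chosen quantile of the resulting p-values. Their main result, Theorem 3.2 of that paper, states that this controls the FWER asymptotically.

The underlying problem of merging dependent p-values goes back to \citet{ruger} for one order statistic and to \citet{hommel} for all of them. The shortest proofs of such inequalities known to us transform each p-value by a suitable decreasing function, called a calibrator, and apply Markov's inequality to the average; see \citet{vww}, \citet{wang} and \citet{gwr}. The superuniformity lemma of \citet{br} is a close relative.

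Here, we use the p-value lottery itself as the proof. If the significance level is drawn at random along with the split, the multi-split theorem becomes a direct consequence of the error bound for a single split. The argument consists of one mean and one product of two probabilities. The p-values are never transformed or modified, and there is no union bound over splits. The only outside fact needed is the null distribution of the $t$-statistic.

Section~\ref{sec:split} recalls the methods and Section~\ref{sec:error} states the results. Section~\ref{sec:compare} compares the argument with the earlier ones and says what it shares with them. Section~\ref{sec:ext} treats other single-split tests. All proofs are in the appendix.

\section{Sample Splitting and Aggregation}\label{sec:split}

Let $Y=X\beta+\varepsilon$, with a fixed $n\times p$ design $X$ and independent $\mathcal N(0,\sigma^2)$ errors. Write $S=\{j:\beta_j\neq0\}$ for the active variables and $N=S^c$ for the noise variables. The sample is split into two halves in $B$ ways, indexed by $b=1,\ldots,B$. We regard the splits as given.

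\subsection{The Single-Split Method}

For split $b$, a screening procedure computes a set $\tilde S^{(b)}$ from the first half. A least squares fit of these variables on the second half gives $t$-test p-values $\tilde P_j^{(b)}$. Their Bonferroni adjustments are
\[
 P_j^{(b)}=|\tilde S^{(b)}|\,\tilde P_j^{(b)}\quad\text{for } j\in\tilde S^{(b)},
 \qquad P_j^{(b)}=\infty\quad\text{otherwise}.
\]
At level $u$, the single-split method selects the variables with $P_j^{(b)}\le u$. Its number of false selections is
\[
 V_b(u)=\big|\{j\in N: P_j^{(b)}\le u\}\big|.
\]

\subsection{The Multi-Split Method}

For $\gamma\in(0,1]$, let $Q_j(\gamma)$ be the empirical $\gamma$-quantile of $P_j^{(1)}/\gamma,\ldots,P_j^{(B)}/\gamma$, that is, the $\lceil\gamma B\rceil$-th smallest of these numbers. Thus $Q_j(\gamma)\le u$ means that $P_j^{(b)}\le u\gamma$ for at least a fraction $\gamma$ of the splits. For a fixed $\gm\in(0,1)$, the aggregated p-value is
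\[
 P_j=c\inf_{\gamma\in(\gm,1)}Q_j(\gamma),\qquad c=1-\log\gm .
\]
Rounding $\gamma$ up to a multiple of $1/B$ cannot increase $Q_j(\gamma)$, and there are finitely many such multiples in $[\gm,1]$. Hence
\begin{equation}\label{eq:vote}
 P_j\le u\quad\Longrightarrow\quad
 \frac1B\,\big|\{b: P_j^{(b)}\le u\gamma/c\}\big|\ge\gamma
 \quad\text{for some }\gamma\in[\gm,1].
\end{equation}

\citet{mmb} report these p-values truncated at~1. This has no effect on selection at a level $\alpha<1$, so the FWER results below apply to their procedure as it stands.

\subsection{Step-Up Selection}\label{sec:stepup}

For FDR control with parameter $q\in(0,1)$, sort the aggregated p-values as $P_{(1)}\le\cdots\le P_{(p)}$ and let $h$ be the largest $i$ with $P_{(i)}\le iq$. The selected set is $\hat S=\{j:P_j\le P_{(h)}\}$, or the empty set if there is no such $i$. With $R=|\hat S|$ we have $R\ge h$, so
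\begin{equation}\label{eq:sc}
 P_j\le qR\qquad\text{for all } j\in\hat S .
\end{equation}
This is the self-consistency condition of \citet{br}. The FDR is the mean of $V/\max\{1,R\}$, where $V=|\hat S\cap N|$.

Truncation does matter here. It changes nothing if $pq<1$, but if $pq\ge1$ the step-up rule applied to truncated values selects every variable. For $\beta=0$, $p=100$ and $q=0.05$ its FDR is then 1, although $q\sum_{i\le p}1/i\approx0.26$. Theorem 3.3 of \citet{mmb} must therefore be read without truncation, and their appendix does drop it. One may also keep the truncation and apply the rule only to the values below~1, which again gives (\ref{eq:sc}).

\section{Error Control}\label{sec:error}

\subsection{Assumptions}

Let $A_b$ be the event $S\subseteq\tilde S^{(b)}$ that screening succeeds on split $b$. The assumptions are those of \citet{mmb}.
\begin{enumerate}
\item[(A1)] \emph{Screening:} $\Prob[A_b]\to1$ as $n\to\infty$, for each $b$.
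\item[(A2)] \emph{Sparsity:} $|\tilde S^{(b)}|<n/2$.
\end{enumerate}
As there, the selected columns are understood to have full rank on the second half, so that the tests exist. If they do not, one can set all $P_j^{(b)}=\infty$ for that split without affecting any proof.

Our bounds hold for every $n$ and involve the average probability of a screening failure,
\[
 \delta_n=\frac1B\sum_{b=1}^B\Prob[A_b^c].
\]
For fixed $B$, (A1) gives $\delta_n\to0$. If the splits are drawn from a common distribution, independently of the data, the bounds can be averaged over them. Then $\delta_n$ becomes the failure probability for one random split, and $B$ may grow with $n$ at any rate.

Under (A2), the single-split method obeys the usual Bonferroni bounds: for all $u\ge0$,
\begin{equation}\label{eq:single}
 \E\big[V_b(u)\,1_{A_b}\big]\le u,
 \qquad
 \Prob\big[V_b(u)\ge1\big]\le u+\Prob[A_b^c].
\end{equation}
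We verify them at the start of the appendix.

\subsection{FWER control}

We begin with a fixed quantile, which is the setting of Theorem 3.1 in \citet{mmb}.

\begin{theo}\label{theo:fixed}
Under (A2), for all $\alpha,\gamma\in(0,1)$,
\[
 \Prob\Big[\min_{j\in N}Q_j(\gamma)\le\alpha\Big]\le\alpha+\frac{\delta_n}{\gamma}.
\]
If (A1) holds too, the limit superior of the left side is at most $\alpha$.
\end{theo}

The main theorem covers the adaptive choice of the quantile.

\begin{theo}\label{theo:main}
Under (A2), for all $\alpha,\gm\in(0,1)$,
\[
 \Prob\Big[\min_{j\in N}P_j\le\alpha\Big]\le\alpha+\frac{\delta_n}{\gm}.
\]
If (A1) holds too, the limit superior of the left side is at most $\alpha$.
\end{theo}

The idea is as follows. By (\ref{eq:vote}), a selected variable is significant at level $\alpha\gamma/c$ on a fraction $\gamma$ of the splits, for some $\gamma$ that depends on the data. A random split belongs to this fraction with probability at least $\gamma$. We therefore draw a level that reaches $\alpha\gamma/c$ with probability $\gm/\gamma$. The unknown $\gamma$ cancels in the product of the two probabilities.

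The factor $c$ has a geometric meaning. Every rectangle $[0,\gamma]\times[0,\gm/\gamma]$ in the unit square has area $\gm$. Together they fill the part of the square below the hyperbola $xy=\gm$, which has area $c\gm$.

The original proof gives the finite-sample bound $\alpha+B\delta_n$; see Fact~1 in \citet{hdi}. Theorem~\ref{theo:main} improves on it whenever $B>1/\gm$.

\subsection{FDR control}

A lottery with a wider range of levels handles the step-up rule.

\begin{theo}\label{theo:fdr}
Under (A2), every selection $\hat S$ that satisfies (\ref{eq:sc}) has
\[
 \E\Big[\frac{V}{\max\{1,R\}}\Big]\le
 q\,\min\Big\{\sum_{i=1}^p\frac1i,\;1+\frac{\log p}{1-\log\gm}\Big\}+\frac{\delta_n}{\gm}.
\]
If (A1) holds too, the last term tends to zero.
\end{theo}

The first entry of the minimum is the constant of \citet{mmb}. They obtain it by following their FWER bound with the argument of \citet{by}, so the search over quantiles and the search over $R$ are paid for separately. One lottery pays for both, which gives the second entry. For $p=1000$ and $\gm=0.05$, the two entries are about $7.49$ and $2.73$. We are not aware of an earlier statement of the second bound.

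\section{Comparison with Earlier Proofs}\label{sec:compare}

The original proof of Theorem~\ref{theo:main} and the calibrator proof both work with the function
\[
 g(u)=\sup_{\gamma\in[\gm,1]}\frac{1\{u\le\alpha\gamma/c\}}{\gamma}.
\]
\citet{mmb} carry the supremum through a chain of expectations. The method of \citet[Theorem 5.1]{vww} is shorter because it starts from $g$. Applied to the present theorem, it takes the following steps.
\begin{enumerate}
\item Set aside screening failures, so that the null p-values are valid.
\item Write $g$ in closed form, in three pieces, and compute its integral.
\item Show that $P_j\le\alpha$ forces the average of $g(P_j^{(b)})$ over $b$ to be at least~1.
\item Bound the conditional mean of $g(P_j^{(b)})$, using the null distribution of $\tilde P_j^{(b)}$ and the random rescaling by $|\tilde S^{(b)}|$.
\item Sum over variables and splits, and apply Markov's inequality.
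\end{enumerate}
In the lottery proof, the integral in step 2 becomes the mean of the level, and step 3 becomes the product $\gamma\cdot\gm/\gamma$. Step 1, step 4 and the summation are replaced by a single use of the single-split FWER bound. That bound concerns one event at one level, and it already accounts for screening failures and for multiplicity.

The arguments are related. Our random level $L$ satisfies $\Prob[L\ge u]=\gm\,g(u)$, so integrating it out recovers the calibrator, and our final division is Markov's inequality for a conditional probability. Such a link is to be expected, since \citet{vww} show that every admissible homogeneous merging rule comes from calibrators. The simplification is that $g$ never has to be found or handled. It is a large saving over the original proof and a more modest one over the calibrator proof, into which the improved bounds above can also be translated.

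Several ingredients have precedents. Turning a selection frequency into an error bound is the idea behind the fixed-quantile proof of \citet{mmb}. Mixtures over thresholds underlie the shape functions of \citet{bf} and \citet{br}. Thresholds proportional to $1/U$, with $U$ uniform, are used by \citet{xr} to make the Hommel and Benjamini--Yekutieli procedures more powerful. Our randomization occurs only in the proof, where it reduces the multi-split method to the single-split method.

\section{Extensions}\label{sec:ext}

The proofs of Theorems~\ref{theo:fixed} and~\ref{theo:main} use nothing about the model beyond the second inequality in (\ref{eq:single}). They apply verbatim to any adjusted p-values whose single-split FWER at each level $u$ is at most $u+\eta_b$, with $\delta_n$ replaced by the average of the $\eta_b$. In particular, the Bonferroni adjustment within a split can be replaced by that of \citet{holm}. The original proof does not cover this as written, because it bounds the expected number of false selections, which Holm's method need not keep below $u$.

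\section{Discussion}

We derived error control for the multi-split method by comparing it with a single test at a random level. A constant level gives the theorem for a fixed quantile. A level proportional to $\min\{1,\gm/U\}$ gives the adaptive theorem, and extending its range gives FDR control. The screening and sparsity assumptions are unchanged, and the cost of screening failures does not grow with the number of splits.

\appendix
\section{Proofs}

Throughout, $I$ is uniform on $\{1,\ldots,B\}$ and $U$ is uniform on $(0,1)$, independent of each other and of the data. Any randomness used in screening counts as part of the data. We write $\Prob_*$ and $\E_*$ for probability and expectation over $(I,U)$ with the data held fixed.

\begin{proof}[Proof of (\ref{eq:single})]
Condition on the first half of split $b$ and on $\tilde S^{(b)}$. On $A_b$, the model fitted to the second half is a correct Gaussian linear model, with a residual degree of freedom by (A2). Each $\tilde P_j^{(b)}$ with $j\in N\cap\tilde S^{(b)}$ is therefore uniform. So $V_b(u)$ counts at most $|\tilde S^{(b)}|$ events, each of probability at most $u/|\tilde S^{(b)}|$. This gives the first inequality. The second follows from $1\{V_b(u)\ge1\}\le V_b(u)1_{A_b}+1_{A_b^c}$.
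\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fixed}]
Let $W$ be the event $V_I(\alpha\gamma)\ge1$. By (\ref{eq:single}), $\Prob[W]\le\alpha\gamma+\delta_n$. If $Q_j(\gamma)\le\alpha$ for some $j\in N$, then $\Prob_*[W]\ge\gamma$. Hence $\gamma\,\Prob[\min_{j\in N}Q_j(\gamma)\le\alpha]\le\alpha\gamma+\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Run the single-split method on split $I$ at the level
\[
 L=\frac{\alpha}{c}\min\Big\{1,\frac{\gm}{U}\Big\},
 \qquad\text{whose mean is}\qquad
 \frac{\alpha}{c}\Big(\gm+\int_{\gm}^1\frac{\gm}{u}\,du\Big)=\alpha\gm .
\]
Let $W$ be the event that it selects a noise variable. Applying (\ref{eq:single}) given $(I,L)$ yields $\Prob[W]\le\alpha\gm+\delta_n$.

If $P_j\le\alpha$ for some $j\in N$, take $\gamma$ as in (\ref{eq:vote}). By independence of $I$ and $L$,
\[
 \Prob_*[W]\;\ge\;\Prob_*\big[P_j^{(I)}\le\alpha\gamma/c\big]\;\Prob_*\big[L\ge\alpha\gamma/c\big]
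 \;\ge\;\gamma\cdot\frac{\gm}{\gamma}\;=\;\gm .
\]
Hence $\gm\,\Prob[\min_{j\in N}P_j\le\alpha]\le\Prob[W]\le\alpha\gm+\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fdr}]
Let $G=\bigcup_{r=1}^p[\gm r,\,r]$, let $T$ be the largest point of $G$ not exceeding $\gm/U$, and put $L=qT/c$. For $x\in G$, we have $T\ge x$ exactly when $U\le\gm/x$.

By (\ref{eq:sc}) and (\ref{eq:vote}), each $j\in\hat S\cap N$ has a $\gamma_j\in[\gm,1]$ such that the first of the two events
\[
 P_j^{(I)}\le q\gamma_jR/c,\qquad U\le\frac{\gm}{\gamma_jR}
\]
has $\Prob_*$-probability at least $\gamma_j$. Take the smallest such multiple of $1/B$, to be definite. Let $Z$ count the $j\in\hat S\cap N$ for which both events occur. Each does so with $\Prob_*$-probability at least $\gm/R$, so
\[
 \E_*[Z]\ge\gm\,V/\max\{1,R\}.
\]
Since $\gamma_jR\in G$, every counted $j$ has $P_j^{(I)}\le L$. Thus $Z\le V_I(L)$, and (\ref{eq:single}) gives $\E[Z1_{A_I}]\le\E[L]$. Moreover, $Z\le R$, and $Z=0$ unless $R\ge1$ and $U\le1/R$. The mean of $Z$ given the data and $I$ is therefore at most 1, so $\E[Z1_{A_I^c}]\le\delta_n$. Altogether, the FDR is at most $(\E[L]+\delta_n)/\gm$.

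It remains to bound $\E[L]$. For $x\in(r-1,r]$ with $1\le r\le p$, the smallest point of $G$ at or above $x$ is $\max\{x,\gm r\}$. Integrating $\Prob[T\ge x]$ gives
\[
 \frac{\E[L]}{\gm}=\frac qc\sum_{r=1}^p\int_{r-1}^r\frac{dx}{\max\{x,\gm r\}} .
\]
The $r$-th integrand is non-increasing and has integral $c$ over $(0,r)$. So the $r$-th term is at most $c/r$, and the sum is at most $c\sum_{r=1}^p1/r$. Alternatively, the first term equals $c$ and the others add up to at most $\int_1^p dx/x=\log p$. These are the two bounds claimed.
\end{proof}

\end{document}
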